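\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\md}{md}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\bf\large Inference on discriminant function coefficients without normality:\\
leverage balancing in small and large dimensions}
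\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the coefficients of Fisher's linear discriminant function when the populations are not normal and the dimension may be proportional to the sample size $n$. The exact normal-theory test can then reject a true hypothesis with probability tending to one. We propose an affine equivariant estimator, free of tuning parameters, whose observation weights solve a concave maximization problem. We assume random sampling, bounded moments of every order for standardized linear combinations, and $d_*\le\rho n$ with $\rho<1$, where $d_*$ is a fourth-moment version of the dimension. Under these conditions we obtain a martingale representation of the estimator, an explicit asymptotic variance and a consistent variance estimator. If the variance does not degenerate, this yields asymptotically valid tests and simultaneous confidence intervals. The eigenvalues of the covariance matrix and the distance between the groups are unrestricted. Under normality the asymptotic variance equals that of the rescaled classical estimator. In the worst case the bound on $\rho$ is sharp: for every $\rho>1$ there are models satisfying the remaining conditions in which no uniformly consistent estimator exists.
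\end{abstract}

\noindent AMS Classification: 62H30, 62H15, 62E20, 60F05, 60B20

\section{Introduction}

In genetics, finance and many other fields the number of recorded variables $p$ is often a sizeable fraction of the number of observations $n$. The inverse of the sample covariance matrix is then biased by an amount which does not vanish. For normal data the bias is a known scalar factor and is easily removed. For other data it depends on the unknown distribution, in particular on the lengths of the observation vectors, and it need not be a scalar factor at all (see, e.g., \citet{EKK}, \citet{DLDM}).

Discriminant analysis is directly affected. The coefficients of Fisher's discriminant function form the vector $\ba=\bSigma^{-1}(\bmu_1-\bmu_2)$, and one wishes to know which of them differ from zero or from each other. \citet{BMNP} answered this question for two normal populations. They gave an exact $t$-test for $\bl^T\ba=0$ and a central limit theorem for the sample version of $\bl^T\ba$ when $p/n\to c<1$. Their procedures are affine equivariant, so they need no condition on the eigenvalues of $\bSigma$. The proofs rest on the Wishart distribution. Fisher's criterion, however, involves only two moments, and $\ba$ is meaningful for any two populations. We show below that the $t$-test can fail completely even if the groups differ only by a shift. It is therefore natural to ask whether some other procedure keeps its advantages without normality.

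The closest earlier work concerns misspecified linear regression. There the usual intervals are justified for $p=o(n^{1/2})$ (\citet{KRW}), and a bias correction extends the range to $p=o(n^{2/3})$ (\citet{CKR}), both up to logarithms. \citet{CK} gave confidence sets for the whole coefficient vector when $p=o(n/\log^6n)$. Bilinear forms in an inverse Gram matrix can also be estimated by $U$-statistics of growing order. \citet{LMNR} and \citet{LL} do so within the range $p=o(n)$, while the guarantees of \citet{KV} depend on bounds for the spectrum. \citet{CJN} allow $p$ proportional to $n$ if the conditional mean is approximately linear; see also \citet{Lu} for linear models in this regime. A group label does not in general follow such a model.

Our contribution is a counterpart of the test and of the limit theorem of \citet{BMNP} which requires neither normality nor a structure such as independent components or ellipticity. Each observation is weighted by the reciprocal of one minus its leverage, the leverage being computed in the weighted fit itself, and an explicit cubic term is subtracted. We assume that the labelled observations are independent and identically distributed, that standardized linear combinations have bounded moments of all orders, and that an effective dimension $d_*$ satisfies $d_*\le\rho n$ with $\rho<1$. For normal data $d_*\approx p$. The estimator is then an average of martingale differences up to an error of order $n^{-1+\epsilon}$ (Theorem \ref{th:rep}). If its variance does not degenerate, the studentized statistic is asymptotically normal, with enough accuracy in the tails to compare all pairs of coefficients at once (Theorem \ref{th:test}). These statements are uniform over all positive definite $\bSigma$ and all mean vectors. Nothing is lost asymptotically under normality (Corollary \ref{cor:ell}), and no procedure can have the same guarantee for a $\rho>1$ (Theorem \ref{th:imp}).

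Several ingredients have precedents. \citet{NLLM} correct the inversion bias of row sampling by means of the leverage scores of the full matrix; here the population is unknown and the weights must come from the sample. Our weights produce a correlation matrix with a prescribed null space, an object studied by \citet{SCPW}. Hadamard squares of residual matrices appear in the variance estimators of \citet{HRK} and \citet{CJN}. The proof adds the observations one at a time while a ridge term is removed, an idea related to the moving barriers of \citet{BSS} and the random characteristics of \citet{vSW}.

Section 2.1 defines the weights, and Section 2.2 the estimator and the test. Section 3.1 proves that the weights exist and are stable. The stochastic representation is derived in Section 3.2 and applied to testing in Section 3.3. Section 3.4 compares the results with normal theory and shows that the condition on $d_*$ is sharp.

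\section{Finite-sample properties of the balanced discriminant function}

Let $(\bx_i,y_i)$, $i=1,\dots,n$, be independent copies of $(\bx,y)\in\mathbb R^p\times\{1,2\}$. Put $\pi_j=\P(y=j)>0$ and $\bmu_j=\E(\bx\mid y=j)$. The pooled covariance matrix $\bSigma=\E(\bx-\bmu_y)(\bx-\bmu_y)^T$ is assumed positive definite; the covariance matrices of the two groups may differ. We write
\[
\ba=\bSigma^{-1}(\bmu_1-\bmu_2),\qquad \Delta^2=\ba^T\bSigma\ba,\qquad \theta=\bl^T\ba
\]
for a given $\bl\ne\mathbf 0$. With $d=p+2$, let
\[
w=(\bx^T,1_{\{y=1\}},1_{\{y=2\}})^T,\quad \Gamma=\E ww^T,\quad u=(\bl^T,0,0)^T,\quad v=(\mathbf 0^T,-1,1)^T .
\]
The linear map which replaces $\bx$ by $\bx-\bmu_y$ in $w$ makes $\Gamma$ block diagonal. This gives
\begin{gather*}
\theta=u^T\Gamma^{-1}v,\qquad
\nu^2:=(u^T\Gamma^{-1}u)(v^T\Gamma^{-1}v)=\bl^T\bSigma^{-1}\bl\,\Big(\Delta^2+\frac1{\pi_1\pi_2}\Big),\\
X_0:=u^T\Gamma^{-1}w=\bl^T\bSigma^{-1}(\bx-\bmu_y),\qquad
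Y_0:=v^T\Gamma^{-1}w=\ba^T(\bx-\bmu_y)+\frac{(-1)^y}{\pi_y}.
\end{gather*}

Theorems \ref{th:fin}--\ref{th:test} hold for any random vector $w\in\mathbb R^d$ with invertible $\Gamma$ and any nonzero $u,v$. They therefore also cover more than two groups and the entries of a precision matrix. They cover misspecified regression as well: if $w$ consists of the regressors followed by the response, $u=(\bl^T,t)^T$ and $v=(\mathbf 0^T,1)^T$, then $\theta=0$ says that the contrast $\bl$ of the population least squares coefficients equals $t$.

The symbol $\circ$ denotes the entrywise product and $\|\cdot\|$ the Euclidean, operator or $L^2$ norm. Further, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms, and $\|\cdot\|_\infty$ is the maximum norm of a vector or the matrix norm it induces.

\subsection{Balancing weights}

Let $W$ be the $n\times d$ matrix with rows $w_i^T/\sqrt n$, and let the columns of $N$ be an orthonormal basis of the null space of $W^T$. The weights are obtained by maximizing
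\begin{equation}\label{F}
F(D)=\log\det(N^TDN)-\tr D
\end{equation}
over all real diagonal matrices $D$ for which $N^TDN$ is positive definite. The entries of $D$ need not be positive. Define $Q,B,G$ and $H$ by
\begin{equation}\label{border}
\begin{pmatrix}D&W\\W^T&0\end{pmatrix}^{-1}=\begin{pmatrix}Q&B\\B^T&-G\end{pmatrix},\qquad H=Q\circ Q .
\end{equation}

\begin{theorem}\label{th:fin}
Let $W$ have rank $d<n$.
\begin{enumerate}
\item[(a)] A diagonal matrix $D$ is in the domain of $F$ if and only if the bordered matrix in \eqref{border} is invertible with exactly $n$ positive eigenvalues. Such a $D$ maximizes $F$ if and only if $Q_{ii}=1$ for all $i$. The maximizer is unique if its $H$ is nonsingular.
\item[(b)] If a maximizer $D$ is invertible, then
\[
G=\Big(\frac1n\sum_{i=1}^n\frac{w_iw_i^T}{D_{ii}}\Big)^{-1},\qquad D_{ii}=1-\frac{w_i^TGw_i}{nD_{ii}} .
\]
\item[(c)] The quantities $D,Q,Bu,Bv$ and $u^TGv$ do not change when $w_1,\dots,w_n,u,v$ are multiplied by the same invertible matrix.
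\end{enumerate}
\end{theorem}

\begin{proof}
Complete $N$ to an orthonormal basis of $\mathbb R^n$. In this basis the block of the bordered matrix complementary to $N^TDN$ has the form $\left(\begin{smallmatrix}*&M\\M^T&0\end{smallmatrix}\right)$ with $M$ invertible. It has $d$ eigenvalues of each sign, and the upper left block of its inverse vanishes. Its Schur complement is therefore $N^TDN$, which proves the first claim. From $W^TQ=0$ and $DQ+WB^T=I$ we get $Q=N(N^TDN)^{-1}N^T$. The function $F$ is concave with gradient $(Q_{ii}-1)_i$ and Hessian $-H$, and (a) follows. Block inversion gives $G=(W^TD^{-1}W)^{-1}$ and $Q=D^{-1}-D^{-1}WGW^TD^{-1}$, hence (b). Finally, replacing $W$ by $WA^T$ leaves $N$ unchanged and replaces $B,G$ by $BA^{-1},A^{-T}GA^{-1}$.
\end{proof}

By (b), $D_{ii}$ is one minus the leverage of the $i$th observation in the weighted fit. If all leverages are equal, then $G=(1-d/n)(W^TW)^{-1}$, which is the scalar correction of normal theory.

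\subsection{Estimator and test for the population coefficients}

At the maximizer put $\alpha=Bu$, $\beta=Bv$, $m=\alpha\circ\beta$, $h=H^{-1}m$ and $J=I-H^{-1}$. We define
\begin{align}
\tilde\theta&=u^TGv-\sum_{i\ne j}\alpha_iQ_{ij}^3\beta_j,\label{est}\\
\tilde\sigma^2&=V-\tilde\theta^2,\qquad V=n\big[\|h\|^2-m^TJm-(\alpha\circ\alpha)^TJ(\beta\circ\beta)\big].\label{var}
\end{align}
The hypothesis $\theta=\theta_0$ is tested with
\[
\tilde T=\sqrt n\,(\tilde\theta-\theta_0)/\tilde\sigma .
\]
Any of these quantities is set to zero when it is undefined. The weights do not depend on $\bl$, so one maximization serves all contrasts. By Theorem \ref{th:fin}(c), the statistics are invariant under $\bx\mapsto A\bx+\mathbf b$, $\bl\mapsto A\bl$.

For comparison, the statistic of \citet{BMNP} can be written as
\begin{equation}\label{T}
T=\sqrt{n-p-1}\,\frac{\hat r}{\sqrt{1-\hat r^2}},\qquad
\hat r=\frac{u^T\hat\Gamma^{-1}v}{\sqrt{u^T\hat\Gamma^{-1}u\;v^T\hat\Gamma^{-1}v}},\qquad\hat\Gamma=W^TW .
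\end{equation}
Their estimator $\hat\theta$ equals $(1-2/n)\,u^T\hat\Gamma^{-1}v$.

\section{Balanced discriminant analysis under large-dimensional asymptotics}

The dimension and the law $P$ of $w$ may depend on $n$. The effective dimension is
\[
d_*=\sup_{\|M\|_F=1}\E\big(w^T\Gamma^{-1/2}M\Gamma^{-1/2}w\big)^2 .
\]
Let $\cT$ be the integral operator on $L^2(P)$ with kernel $(\zeta^T\Gamma^{-1}\zeta')^2/n$. It equals $n^{-1}\mathcal Q\mathcal Q^*$, where $\mathcal Q$ maps $M$ to the quadratic form above. Hence $\cT$ is positive semidefinite and $\|\cT\|=d_*/n$. For $d_*<n$ and $0\le t\le1$ put $\cS_t=(1-t\cT)^{-1}$ and
\begin{equation}\label{sigma}
\sigma^2=\Var(X_0Y_0)+\langle X_0^2,\cT\cS_1Y_0^2\rangle+\langle X_0Y_0,\cT\cS_1(X_0Y_0)\rangle .
\end{equation}
All three terms are nonnegative. We use the following conditions, in which the constants do not depend on $n$.
\begin{enumerate}
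\item[(A1)] $\E|e^T\Gamma^{-1/2}w|^\ell\le L_\ell^\ell$ for all unit vectors $e$ and all $\ell\ge2$.
\item[(A2)] $d_*\le\rho n$ with $\rho<1$.
\item[(A3)] $\sigma^2\ge\eta_0\nu^2$ with $\eta_0>0$.
\end{enumerate}

All three conditions are affine invariant. In the two-group problem, (A1) holds if $\pi_1,\pi_2$ are bounded away from zero and the unit linear combinations of $\bSigma^{-1/2}(\bx-\bmu_y)$ have bounded moments. It implies $d\le d_*\le L_4^4d$. Condition (A3) holds, for instance, if the groups differ by a shift and $\Delta$ is bounded, because then $\Var(X_0Y_0)\ge\bl^T\bSigma^{-1}\bl/(\pi_1\pi_2)$.

Samples with fixed sizes $n_1,n_2$ of the same order reduce to our setting. One draws $n-\lceil n^{2/3}\rceil$ independent labels with $\pi_j=n_j/n$ and attaches to each an unused observation of that group. This fails only with probability smaller than every power of $1/n$.

\subsection{Existence and stability of the weights}

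In Sections 3.1 and 3.2 we assume (A1) and (A2). By Theorem \ref{th:fin}(c) we may take $\Gamma=I$ and $\|u\|=\|v\|=1$ in the proofs. The letter $C$ denotes constants depending only on $\rho$ and $(L_\ell)$.

Fix a small $\varepsilon>0$ and put $\varphi=n^\varepsilon$. An event holds with overwhelming probability (w.o.p.) if its probability is at least $1-n^{-A}$ for every $A$ and all $n\ge n_0(A,\varepsilon,\rho,(L_\ell))$. We write $Z\prec\eta$ or $Z=\Op(\eta)$ if $\|Z\|\le\varphi^{C_0}\eta$ w.o.p., where $C_0$ is an absolute constant. Only finitely many exponents $C_0$ occur, and $\varepsilon$ is so small that $\varphi^{C_0}\le n^{1/10}$ for all of them. By a union bound, such estimates hold simultaneously for all indices.

Let $\E_k$ denote expectation given $w_1,\dots,w_k$, and call functions of these variables predictable. In the step from $k$ to $k+1$ we write $z=w_{k+1}$, omit the index $k$, mark values at time $k+1$ by a prime and put $\partial Z=Z'-Z$. By (A1) and Minkowski's inequality, for a predictable vector $e$ and matrix $M$,
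\begin{equation}\label{basic}
e^Tz\prec\|e\|,\qquad Mz\prec\|M\|_F,\qquad z^TMz\prec\|M\|_* ,
\end{equation}
and the conditional $L^\ell$ norms obey the same bounds up to constants.

We use the noncommutative Burkholder inequality of \citet{JX}. For a random matrix of order $n_*$ let $\|Z\|_{(\ell)}=(\E\tr|Z|^\ell/n_*)^{1/\ell}$. For $\ell\ge2$, symmetric martingale differences $\xi_j$ satisfy
\begin{equation}\label{JX}
\Big\|\sum_j\xi_j\Big\|_{(\ell)}\le C_\ell\Big[\Big\|\sum_j\E_{j-1}\xi_j^2\Big\|_{(\ell/2)}^{1/2}+\Big(\sum_j\|\xi_j\|_{(\ell)}^\ell\Big)^{1/\ell}\Big],
\end{equation}
with $C_\ell$ depending only on $\ell$. The symbol $\md(\eta)$ stands for a martingale difference, scalar or symmetric of order at most $n^2$, whose norm has conditional $L^\ell$ norm $O(\varphi^{C_0}\eta)$ for every fixed $\ell$. If this bound uses a predictable estimate which holds w.o.p., we set the difference to zero where that estimate fails. By \eqref{JX} and Markov's inequality, a sum of at most $n$ terms $\md(\eta)$ with deterministic $\eta$ is $\Op(\sqrt n\,\eta)$.

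We now interpolate between the population and the sample. Let $W_k$ consist of the first $k$ rows of $W$. A \emph{state} at time $k$ is a diagonal $k\times k$ matrix $D_k$ such that
\[
\cA_k=\begin{pmatrix}D_k&W_k\\W_k^T&-(1-k/n)I_d\end{pmatrix},\qquad
R_k=\cA_k^{-1}=\begin{pmatrix}Q_k&B_k\\B_k^T&-G_k\end{pmatrix},
\]
where $\cA_k$ is invertible with exactly $k$ positive eigenvalues and $Q_k$ has unit diagonal. At time $0$ we have $G_0=I$. A state at time $n$ forces $W$ to have rank $d$, and it maximizes $F$ by Theorem \ref{th:fin}. When necessary, matrices are padded with zeros to order $n+d$; then $\Pi$ is the projection on the last $d$ coordinates. Let $H=Q\circ Q$ and $K=H-I$, let $B_{i\cdot}$ be the $i$th row of $B$ written as a column, and put
\[
r=\frac{Bz}{\sqrt n},\quad g=\frac{Gz}{\sqrt n},\quad s=r\circ r,\quad\bar s=\E_ks,\quad
\hat s=\begin{pmatrix}s\\1\end{pmatrix},\quad
\psi=\begin{pmatrix}-r\\1\\g\end{pmatrix},\quad\psi^0=\begin{pmatrix}-r\\0\\g\end{pmatrix}.
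\]
Let $U_k$ be the unit upper triangular matrix whose columns are the vectors $\hat s$ of the first $k$ steps. A state is \emph{good} if
\begin{equation}\label{good}
\|R\|,\|U^{-1}\|\le\varphi,\quad \max_{i\ne j}U_{ij}\le\frac{\varphi^4}n,\quad
\max_{i\ne j}|Q_{ij}|\le n^{-1/3},\quad\|H-UU^T\|\le n^{-1/3}.
\end{equation}
In a good state $\|H^{-1}\|\le2\varphi^2$, and we set
\[
\delta^0=H^{-1}(s-\bar s),\qquad E^0=\Diag(\delta^0)+\Pi/n,\qquad\Xi=\psi^0\psi^{0T}-RE^0R .
\]
Since $\E_k\psi^0\psi^{0T}=R\Pi R/n$, we have $\E_k\Xi=0$.

\begin{lemma}\label{l:step}
From a good state at time $k<n$ one obtains w.o.p.\ a state at time $k+1$ with
\begin{equation}\label{step}
\partial R=\psi\psi^T-RE^0R+\psi\chi^T+\chi\psi^T+Z,\qquad E^0,\chi\prec n^{-1},\quad\|Z\|_F\prec n^{-3/2}.
\end{equation}
For predictable $M$ whose row and column $k+1$ vanish,
\begin{equation}\label{lin}
\tr(M^T\partial R)=\md(\|M\|_*/n)+\Op(n^{-3/2}\|M\|_F).
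\end{equation}
\end{lemma}

\begin{proof}
We first show that $\|H^{-1}\|_\infty\prec1$. Write $H_0=UU^T=I+K_0$. The entries of $K_0$ are $\Op(1/n)$, so $H_0^{-1}=I-K_0+K_0H_0^{-1}K_0$ satisfies $\|H_0^{-1}\|_\infty\prec1$. Moreover $\|K\|_\infty\le\varphi^2$, and the rows of $K$ have Euclidean norm at most $\varphi n^{-1/3}$. In
\[
H^{-1}=I-KH_0^{-1}-K(H^{-1}-H_0^{-1})
\]
the last term therefore has $\|\cdot\|_\infty$-norm $\Op(n^{1/2}n^{-1/3}n^{-1/3})$, and the claim follows. By \eqref{basic}, $\|r\|_\infty\le\varphi^2n^{-1/2}$ w.o.p., $\psi\prec1$ and $E^0\prec1/n$.

Adjoin to $\cA$ the row and column of the new observation, with diagonal entry $1-z^TGz/n$. The Schur complement of $\cA$ equals one. Thus the enlarged matrix $\cA^+$ has $k+1$ positive eigenvalues, and its inverse is $R^+=R+\psi\psi^T$. Denote the blocks of $R^+$ by $Q^+,B^+,-G^+$. Then
\[
H^+:=Q^+\circ Q^+=\big(H+2\Diag(r)Q\Diag(r)\big)\oplus0+\hat s\hat s^T .
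\]
The matrix $\Diag(r)Q\Diag(r)$ is $\Op(1/n)$ in operator norm and $\Op(n^{-1/2})$ in $\|\cdot\|_\infty$. Since $\|s\|_\infty\prec1/n$, block inversion gives $\|(H^+)^{-1}\|_\infty\prec1$.

We look for $\cA'=\cA^++E$ with $E=\Diag(\delta)+\Pi/n$ and $\delta\in\mathbb R^{k+1}$. Its inverse is
\begin{equation}\label{res}
R'=R^+-R^+ER^++Z_1,\qquad Z_1=R^+E(\cA^++E)^{-1}ER^+ .
\end{equation}
The requirement $Q'_{ii}=1$ reads $\delta=(H^+)^{-1}(\gamma_i+(Z_1)_{ii})_{i\le k+1}$, where $\gamma_i=Q^+_{ii}-1-\|B^+_{i\cdot}\|^2/n\prec1/n$. On the cube $\|\delta\|_\infty\le n^{-3/4}$ the right side is $\Op(1/n)$ in the maximum norm, with Lipschitz constant $\Op(n^{-3/4})$. We take its unique fixed point in the cube. Then $E\prec1/n$ and $Z_1\prec n^{-2}$. The inertia of $\cA^+$ is preserved, because $\|E\|\|R^+\|<1$.

For $i\le k$ we have $B^+_{i\cdot}=B_{i\cdot}-r_ig$ and $B_{i\cdot}^Tg\prec n^{-1/2}$, so $\gamma_i=s_i-\bar s_i+\Op(n^{-2})$. The first $k$ rows of the equation for $H^+\delta$ now give
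\begin{equation}\label{delta}
(\delta_1,\dots,\delta_k)^T=\delta^0+\Op(n^{-3/2})
\end{equation}
in Euclidean norm. Expanding \eqref{res} yields \eqref{step} with $\chi=-RE\psi-\frac12(\psi^TE\psi)\psi$ and $Z=Z_1-R(E-E^0)R$. Finally, \eqref{basic} gives $\tr(M^T\Xi)=\md(\|M\|_*/n)$ and $M\psi^0,M^T\psi^0\prec n^{-1/2}\|M\|_F$. This proves \eqref{lin}.
\end{proof}

Let $\cV_k$ be the integral operator on $L^2(P)$ with kernel $(\zeta^TG_k\zeta')^2/n$. It approximately solves a Riccati equation which blows up at time $t=n/d_*$. This is where (A2) enters.

\begin{lemma}\label{l:stab}
W.o.p.\ the construction produces good states at all times $0,\dots,n$. With $t=k/n$ and any deterministic unit vector $e$,
\begin{equation}\label{iso}
\cV_k-\cT\cS_t\prec n^{-1/2},\qquad Q_{ij}\prec n^{-1/2}\ \ (i\ne j),\qquad(Be)_i\prec n^{-1/2}.
\end{equation}
Moreover, there is a matrix $\Xi_H=\md(1/n)$ with
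\begin{equation}\label{H}
H'=(H+\Xi_H)\oplus0+\hat s\hat s^T+\Op(n^{-3/2}).
\end{equation}
\end{lemma}

\begin{proof}
Let $k_*$ be the first time at which the state is missing or not good, or $k_*=n$ if there is no such time. By Lemma \ref{l:step}, w.o.p.\ the states exist up to and including $k_*$. We prove the estimates for $k\le k_*$ and show that they imply \eqref{good} at time $k_*$.

\emph{Step 1: the Riccati equation.} Let $\cB(M_1,M_2)$ be the operator with kernel $(\zeta^TM_1\zeta')(\zeta^TM_2\zeta')/n$. All these operators act on the space of quadratic forms, whose dimension is at most $n^2$. H\"older's inequality gives $\|\E f(w)(e^Tw)w\|\le C\|f\|\|e\|$. Applying this to each term of a singular value decomposition of $M_1$, we get
\[
\|\cB(M_1,M_2)\|\le C\|M_1\|_*\|M_2\|/n .
\]
By \eqref{step}, $\|\partial G+\Pi\Xi\Pi\|_*\prec1/n$, $\|\Xi\|_*\prec1$ and $\partial G+gg^T\prec1/n$. Hence
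\[
\partial\cV=2\cB(\partial G,G)+\cB(\partial G,\partial G)=\cB(gg^T,gg^T)+\md(1/n)+\Op(n^{-2}).
\]
The first term on the right has kernel $(\zeta^TGz)^2(z^TG\zeta')^2/n^3$, so it equals $\cV^2/n+\md(1/n)$. Summation gives
\[
\cV_k=\cT+\frac1n\sum_{j<k}\cV_j^2+\Op(n^{-1/2}).
\]
With $\rho_1=(1+\rho)/2$, induction on $k$ shows that $\|\cV_k\|\le\rho_1/(1-\rho_1k/n)\le C$ w.o.p. Since $\frac{d}{dt}\cT\cS_t=(\cT\cS_t)^2$, Gronwall's inequality gives the first estimate in \eqref{iso}. We also obtain
\begin{equation}\label{trG}
n^{-1}\tr G_k^2=\langle1,\cV_k1\rangle\le C\quad\text{w.o.p.}
\end{equation}

\emph{Step 2: single entries.} When $Q_{ij}$ or $(Be)_i$ first appears, it is $\Op(n^{-1/2})$ by \eqref{step}. By \eqref{lin}, each later increment is $\md(1/n)+\Op(n^{-3/2})$. This proves the rest of \eqref{iso}.

\emph{Step 3: the matrix $H$.} For distinct $i,j\le k$ we have $\partial H_{ij}=2Q_{ij}\partial Q_{ij}+(\partial Q_{ij})^2$. Let $\Xi_Q$ be the upper $k\times k$ block of $\Xi$. On this block \eqref{step} gives $\|\partial Q-\Xi_Q\|_F\prec1/n$ and $\|\partial Q-rr^T\|_F\prec n^{-1/2}$, and the entries of $\partial Q$ and $rr^T$ are $\Op(1/n)$. Above the diagonal, the new column of $Q'$ is $-r+\Op(1/n)$. The diagonal does not change. Together with Step 2, these facts give \eqref{H} with $\Xi_H=2(Q-I)\circ\Xi_Q$. This matrix is $\md(1/n)$ because $\|M\circ rr^T\|\le\|M\|\|r\|_\infty^2$ and $\|M_1\circ M_2\|\le\|M_1\|\|M_2\|$. Summing \eqref{H} gives $H-UU^T\prec n^{-1/2}$.

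\emph{Step 4: the matrix $U$.} For $i\le k$ we have $\partial B_{i\cdot}=-r_ig+\Op(1/n)$. Thus, by \eqref{lin},
\[
\partial\|B_{i\cdot}\|^2=\E_k(r_i^2\|g\|^2)+\md(1/n)+\Op(n^{-3/2}).
\]
By \eqref{trG}, the first term is at most $C\|B_{i\cdot}\|^2/n$. Gronwall's inequality shows that, w.o.p.\ and at all times, $\|B_{i\cdot}\|^2\le C(1+\|G_{i-1}w_i\|^2/n)$. The square of this bound has conditional mean at most $C$, again by \eqref{trG}, and differs from that mean by $\md(1)$. Therefore, w.o.p.,
\begin{equation}\label{rows}
\sum_i\|B_{i\cdot}\|^4\le Cn,\qquad\tr(R\Pi R)=\|B\|_F^2+\tr G^2\le Cn .
\end{equation}
It follows that $\E_k\|s\|^2\le C/n$, while $\|s\|^2-\E_k\|s\|^2=\md(1/n)$. Hence $\|U-I\|_F^2\le C$ w.o.p. Because $\det U=1$, the eigenvalues $\lambda_i$ of $UU^T$ satisfy
\[
\sum_i(\lambda_i-1-\log\lambda_i)=\|U-I\|_F^2\le C .
\]
Every summand is nonnegative, so $\|U^{-1}\|\le C$.

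\emph{Step 5: the norm of $R$.} Attach the index $j$ to the quantities of the step from $j$ to $j+1$. Summing \eqref{step} first gives $\sum_j\psi_j\psi_j^T\prec1$. The matrix with columns $\chi_j$ has Frobenius norm $\Op(n^{-1/2})$, so $\sum_j\psi_j\chi_j^T\prec n^{-1/2}$. Also $R\Diag(\delta^0)R=\md(1/n)$. Consequently $R_k=\tilde R_k+\Op(n^{-1/2})$, where
\[
\tilde R_k=R_0+I_k+\Psi_k+\Psi_k^T+M_k,\qquad M_k=\sum_{j<k}\big(\psi_j^0\psi_j^{0T}-R_j\Pi R_j/n\big),
\]
and $\Psi_k$ has the columns $\psi_0^0,\dots,\psi_{k-1}^0$, followed by zeros.

Stop these processes at $k_*$, or earlier if the second bound in \eqref{rows} or the bound $\|R_j-\tilde R_j\|\le1$ fails. W.o.p.\ there is no earlier stop. Fix $\ell\ge2$ and put $x_k=1+\|\tilde R_k\|_{(\ell)}$ for the stopped process. Before stopping, (A1) and \eqref{rows} give $\E_j\|\psi_j^0\|^{2\ell}\le C_\ell$ and, in the semidefinite order,
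\[
\E_j\big(\|\psi_j^0\|^2\psi_j^0\psi_j^{0T}\big)\le CR_j^2/n .
\]
Thus \eqref{JX} yields $\|M_k\|_{(\ell)}^2\le C_\ell(1+n^{-1}\sum_{j<k}x_j^2)$. The identity $\Psi_k\Psi_k^T=M_k+n^{-1}\sum_jR_j\Pi R_j$ yields $\|\Psi_k\|_{(\ell)}^2\le\|M_k\|_{(\ell)}+n^{-1}\sum_{j<k}x_j^2$. Hence $x_k^2\le C_\ell(1+n^{-1}\sum_{j<k}x_j^2)$, and $x_k\le C_\ell$ by Gronwall's inequality. It follows that $\P(\|\tilde R_k\|>\varphi/2)\le C_\ell n\varphi^{-\ell}$ for every $\ell$. So $\|R_k\|\le\varphi$ w.o.p.

The bound on $U_{ij}$ in \eqref{good} follows from $\|r\|_\infty\le\varphi^2n^{-1/2}$, and Steps 2--5 give the other four bounds. The state at time $k_*$ is therefore good w.o.p., which forces $k_*=n$.
\end{proof}

\subsection{Stochastic representation for the balanced coefficients}

Define $\alpha,\beta,m,h,J,\tilde\theta_k$ and $V_k$ at time $k$ by the formulas of Section 2.2, keeping the factor $n$ in \eqref{var}. Then $\tilde\theta_0=\theta$ and $V_0=0$. By \eqref{iso}, the entries of $\alpha$ and $\beta$ are $\Op(n^{-1/2})$. The entries of $K$, and hence those of $J=K-KH^{-1}K$, are $\Op(1/n)$. Introduce the predictable functions
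\[
X_k(\zeta)=u^TG\zeta,\quad Y_k(\zeta)=v^TG\zeta,\quad b_k(\zeta)=\sum_ih_i(B\zeta)_i^2,\quad q_k=X_kY_k-b_k ,
\]
and abbreviate $X=X_k(z)$, $Y=Y_k(z)$. The matrix of the quadratic form $q_k$ has nuclear norm $\Op(1)$, and $q_k(z)=XY-nh^Ts$.

\begin{lemma}\label{l:inc}
The increments of the estimator and of $V_k$ are
\begin{align}
\partial\tilde\theta&=-n^{-1}\big(q_k(z)-\E_kq_k(z)\big)+\md(n^{-3/2})+\Op(n^{-2}),\label{dtheta}\\
\partial V&=n^{-1}q_k(z)^2+\md(1/n)+\Op(n^{-3/2}).\label{dV}
\end{align}
\end{lemma}

\begin{proof}
On the first $k$ coordinates, \eqref{step} gives, in Euclidean or operator norm,
\begin{equation}\label{main}
\partial\alpha=-\frac{Xr}{\sqrt n}+\Op(n^{-1}),\quad
\partial\beta=-\frac{Yr}{\sqrt n}+\Op(n^{-1}),\quad
\partial Q=rr^T+\Op(n^{-1}).
\end{equation}
The new entries $\alpha'_{k+1}$, $\beta'_{k+1}$, $Q'_{i,k+1}$ equal $X/\sqrt n$, $Y/\sqrt n$, $-r_i$ up to $\Op(1/n)$.

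\emph{The first term of \eqref{est}.} By \eqref{res},
\[
u^T\partial Gv=-\frac{XY}n+\frac{u^T(G^+)^2v}n+\sum_{i\le k+1}\delta_i(B^+u)_i(B^+v)_i+\Op(n^{-2}).
\]
Here $G^+=G-gg^T$, so $u^T(G^+)^2v=\E_kXY+\Op(1/n)$. Further, $(B^+u)_i=\alpha_i-Xr_i/\sqrt n$ for $i\le k$ and $(B^+u)_{k+1}=X/\sqrt n$. Using \eqref{delta} and $m^T\delta^0=h^T(s-\bar s)$, we obtain
\[
u^T\partial Gv=-\frac{q_k(z)-\E_kq_k(z)}n-\frac1{\sqrt n}\sum_i\delta_i^0r_i(X\beta_i+Y\alpha_i)+\Op(n^{-2}).
\]
For any predictable numbers $\gamma_i\prec1/n$, \eqref{basic} gives
\begin{equation}\label{ring}
\sum_i\gamma_ir_i(X\beta_i+Y\alpha_i)\prec n^{-3/2}.
\end{equation}
Write $\delta^0=s-\bar s-J(s-\bar s)$ and apply \eqref{ring} to $\bar s$ and to each column of $J$. Since $\sum_j|s_j-\bar s_j|\prec1$, this leaves
\begin{equation}\label{dG}
u^T\partial Gv=-\frac{q_k(z)-\E_kq_k(z)}n-\frac1{\sqrt n}\sum_ir_i^3(X\beta_i+Y\alpha_i)+\Op(n^{-2}).
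\end{equation}

\emph{The cubic term of \eqref{est}.} Its summands which contain the index $k+1$ add up to $-n^{-1/2}\sum_ir_i^3(X\beta_i+Y\alpha_i)+\Op(n^{-2})$. They cancel the second term of \eqref{dG}. Each old summand is a product of five factors $\Op(n^{-1/2})$ with increments $\Op(1/n)$. We expand in the increments. Let $Q^{(3)}$ have off-diagonal entries $Q_{ij}^3$ and zero diagonal, so that $\|Q^{(3)}\|_F\prec n^{-1/2}$.

The linear part is $\tr(M^T\partial R)$, where $M$ consists of $3\Diag(\alpha)K\Diag(\beta)$ in the $Q$-block and $Q^{(3)}\beta u^T+Q^{(3)}\alpha v^T$ in the $B$-block. As $\|M\|_*\prec n^{-1/2}$, this part is $\md(n^{-3/2})+\Op(n^{-2})$ by \eqref{lin}. Terms with three or more increments total $\Op(n^{-2})$. In the quadratic part, the Cauchy--Schwarz inequality shows that the remainders in \eqref{main} contribute $\Op(n^{-2})$. What is left is
\[
\frac{XY}n\,r^TQ^{(3)}r+3(\alpha\circ s)^T(Q-I)(\beta\circ s)-\frac3{\sqrt n}\sum_js_j\sum_iK_{ij}r_i(X\beta_i+Y\alpha_i).
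\]
Each of the three terms is $\Op(n^{-2})$: the first by \eqref{basic} and $\|Q^{(3)}\|_*\prec1$, the second since $\alpha\circ s,\beta\circ s\prec1/n$, and the third by \eqref{ring}. This proves \eqref{dtheta}.

\emph{The variance estimator.} Let $\lambda=m'_{k+1}$ and define $\eta\in\mathbb R^k$ by $m'=\binom{m+\eta}0+\lambda\hat s$. Then $n\lambda=XY+\Op(n^{-1/2})$, and \eqref{main} gives $\eta=\alpha\circ\partial\beta+\beta\circ\partial\alpha+\Op(n^{-2})$. By \eqref{main} and \eqref{lin}, for predictable $e$,
\begin{equation}\label{eta}
\eta=-\frac{r\circ(X\beta+Y\alpha)}{\sqrt n}+\Op(n^{-3/2}),\qquad
e^T\eta=\md(n^{-3/2}\|e\|)+\Op(n^{-2}\|e\|).
\end{equation}
In particular $\eta\prec1/n$. Taking for $e$ the rows of $J$ gives $J\eta\prec n^{-3/2}$.

Let $m_1,m_2$ be the vectors $m$ formed from any two pairs of deterministic unit vectors, with corresponding $\lambda_1,\lambda_2,\eta_1,\eta_2$. Write $\doteq$ for equality up to $\md(1/n)+\Op(n^{-3/2})$, and put $\tilde H=H+\Xi_H$. Expanding in $\eta_1,\eta_2,\Xi_H$ and using $m_1,m_2\prec n^{-1/2}$, we get for $j=0,1,2$
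\[
n(m_1+\eta_1)^T\tilde H^{-j}(m_2+\eta_2)\doteq n\,m_1^TH^{-j}m_2+n\,\eta_1^T\eta_2 .
\]
Indeed, the linear terms are covered by \eqref{eta} and $\Xi_H=\md(1/n)$, and the bound on $J\eta_2$ removes $H^{-j}$ from the term containing both $\eta_1$ and $\eta_2$. All other terms are $\Op(n^{-3/2})$. The remainder in \eqref{H} also changes these forms only by $\Op(n^{-3/2})$. Without it we have exactly
\[
\big(\tilde H\oplus0+\hat s\hat s^T\big)^{-1}m'=\begin{pmatrix}\tilde h\\\lambda-s^T\tilde h\end{pmatrix},\qquad\tilde h=\tilde H^{-1}(m+\eta),
\]
where $n(\lambda-s^T\tilde h)=q_k(z)+\Op(n^{-1/2})$. Therefore
\begin{align}
\partial(n\,m_1^TH^{-1}m_2)&\doteq n\,\eta_1^T\eta_2+n\lambda_1\lambda_2,\label{dW}\\
\partial(n\,m_1^TJm_2)&\doteq n\lambda_1\,s^Tm_2+n\lambda_2\,s^Tm_1,\label{dJ}\\
\partial(n\|h\|^2)&\doteq n\|\eta\|^2+q_k(z)^2/n .\nonumber
\end{align}
By \eqref{eta}, $n\|\eta\|^2\doteq X^2s^T(\beta\circ\beta)+Y^2s^T(\alpha\circ\alpha)+2XYs^Tm$. By \eqref{dJ}, this is also the increment of $n\,m^TJm+n(\alpha\circ\alpha)^TJ(\beta\circ\beta)$. Subtraction gives \eqref{dV}.
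\end{proof}

It remains to find the first two moments of $q_k$. Put $f_k=X_kY_k$ and
\[
\varsigma(t)=\Var(f_0)+\langle X_0^2,(\cS_t^2-1)Y_0^2\rangle+\langle f_0,(\cS_t^2-1)f_0\rangle .
\]
This function is nonnegative, bounded and Lipschitz on $[0,1]$. Its integral is $\sigma^2$, because $\int_0^1(\cS_t^2-1)\,dt=\cT\cS_1$.

\begin{lemma}\label{l:mom}
With $t=k/n$, we have $\langle1,q_k\rangle=\theta+\Op(n^{-1/2})$ and $\|q_k\|^2=\theta^2+\varsigma(t)+\Op(n^{-1/2})$.
\end{lemma}

\begin{proof}
We have $\partial G\,u=-Xg/\sqrt n+\Op(1/n)$, and similarly for $v$. Decompose $\partial f=X_k\,\partial Y_k+Y_k\,\partial X_k+\partial X_k\,\partial Y_k$. In $L^2(P)$ the last term equals $XY(g^T\zeta)^2/n+\Op(n^{-3/2})$, and the conditional mean of its main part is $\cV f/n$. Applying \eqref{lin} to the first two terms, we get for predictable $\omega\in L^2(P)$ with $\omega\prec1$
\begin{equation}\label{df}
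\langle\omega,\partial f\rangle\doteq n^{-1}\langle\omega,\cV f\rangle .
\end{equation}
Also $\partial f(\zeta)=-n^{-1/2}(g^T\zeta)(XY_k(\zeta)+YX_k(\zeta))+\Op(1/n)$ in $L^2(P)$, so
\begin{equation}\label{df2}
\|\partial f\|^2\doteq2n^{-1}\big(\langle X_k^2,\cV Y_k^2\rangle+\langle f,\cV f\rangle\big).
\end{equation}

For a deterministic $\omega$ of norm one put $\omega_j=(1-j\cT/n)\cS_t\omega$. By \eqref{iso}, $\cV_j\omega_j=\cT\cS_t\omega+\Op(n^{-1/2})$. Thus \eqref{df} gives $\partial\langle\omega_j,f_j\rangle\doteq0$, and summation over $j<k$ yields
\begin{equation}\label{weak}
\langle\omega,f_k-\cS_tf_0\rangle\prec n^{-1/2}.
\end{equation}
The operator $\cT$ has rank at most $n^2$, and its squared Hilbert--Schmidt norm is $\E(w_1^Tw_2)^4/n^2\le C$. Applying \eqref{weak} to its eigenfunctions gives $\cT(f_k-\cS_tf_0)\prec n^{-1/2}$, and hence
\begin{equation}\label{strong}
\cV_kf_k=\cT\cS_t^2f_0+\Op(n^{-1/2}).
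\end{equation}
Both \eqref{weak} and \eqref{strong} also hold for $X_k^2$ and $Y_k^2$. Insert them into \eqref{df}, with $\omega=f_k$, and into \eqref{df2}. Since $\frac d{dt}\cS_t^2=2\cT\cS_t^3$, summation gives
\begin{equation}\label{normf}
\|f_k\|^2=\|f_0\|^2+\langle X_0^2,(\cS_t^2-1)Y_0^2\rangle+2\langle f_0,(\cS_t^2-1)f_0\rangle+\Op(n^{-1/2}).
\end{equation}

Next let $\zeta\sim P$ be independent of the sample and put $e=\zeta/\sqrt n\prec1$. Then $b_k(\zeta)=n\,m^TH^{-1}(Be\circ Be)$. We apply \eqref{dW} conditionally on $\zeta$. Up to $\Op(n^{-3/2})$, its two terms are
\[
2(e^TGz)\sum_is_i(X\beta_i+Y\alpha_i)(Be)_i\qquad\text{and}\qquad XY(\zeta^TGz)^2/n^2 .
\]
The first is $\Op(n^{-3/2})$, by \eqref{basic} applied to $\zeta$ given the sample. The second is $(\cV f)(\zeta)/n+\md(1/n)$. Thus
\[
b_k(\zeta)-\frac1n\sum_{j<k}(\cV_jf_j)(\zeta)\prec n^{-1/2}.
\]
For good states the left side is a quadratic form in $\zeta$ with polynomially bounded coefficients. By Fubini's theorem and the Cauchy--Schwarz inequality, the estimate therefore holds in $L^2(P)$ as well. Now \eqref{strong} and $\frac d{dt}\cS_t=\cT\cS_t^2$ give $b_k=(\cS_t-1)f_0+\Op(n^{-1/2})$. Together with \eqref{weak}, this shows that, up to $\Op(n^{-1/2})$,
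\[
\langle1,q_k\rangle=\langle1,f_0\rangle=\theta,\qquad\|q_k\|^2=\|f_k\|^2-\langle f_0,(\cS_t^2-1)f_0\rangle .
\]
The claim follows from \eqref{normf}.
\end{proof}

We can now state the main result, for general $\Gamma$, $u$ and $v$.

\begin{theorem}\label{th:rep}
Assume (A1) and (A2), let $A,\epsilon>0$, and let $n\ge n_0(A,\epsilon,\rho,(L_\ell))$. On a possibly enlarged probability space there are martingale differences $\xi_1,\dots,\xi_n$ with
\[
|\xi_k|\le\nu n^\epsilon,\qquad\Big|\frac1n\sum_{k=1}^n\E_{k-1}\xi_k^2-\sigma^2\Big|\le\nu^2n^{-1/2+\epsilon}
\]
almost surely, where $\sigma^2$ is given by \eqref{sigma}, such that the following holds with probability at least $1-n^{-A}$. The function \eqref{F} has a unique maximizer, $H$ is invertible, and
\[
\Big|\tilde\theta-\theta-\frac1n\sum_{k=1}^n\xi_k\Big|\le\nu n^{-1+\epsilon},\qquad|\tilde\sigma^2-\sigma^2|\le\nu^2n^{-1/2+\epsilon}.
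\]
\end{theorem}

\begin{proof}
Normalize as before, so that $\nu=1$. By Lemma \ref{l:stab} and Theorem \ref{th:fin}(a), w.o.p.\ the state at time $n$ is the unique maximizer. Hence $\tilde\theta_n=\tilde\theta$ and $V_n=V$. Summing \eqref{dtheta} and \eqref{dV} gives
\[
\tilde\theta-\theta=-\frac1n\sum_{k<n}\big(q_k(w_{k+1})-\langle1,q_k\rangle\big)+\Op(n^{-1}),\qquad
V=\frac1n\sum_{k<n}\|q_k\|^2+\Op(n^{-1/2}).
\]
In particular $\tilde\theta-\theta\prec n^{-1/2}$. Lemma \ref{l:mom} now gives $\tilde\sigma^2-\sigma^2\prec n^{-1/2}$. It also shows that the conditional variance of $q_k(w_{k+1})$ is $\varsigma(k/n)+\Op(n^{-1/2})$.

If the state at time $k$ exists, and this variance estimate and the bound on the nuclear norm of $q_k$ hold, let $\xi_{k+1}$ be $-q_k(w_{k+1})$, truncated at a sufficiently large power $\varphi^{C_0}$ and conditionally centred. The truncation is inactive w.o.p., and it changes the first two conditional moments by less than any power of $1/n$. Otherwise let $\xi_{k+1}$ be $\sqrt{\varsigma(k/n)}$ times an independent random sign. All assertions follow on choosing $\varepsilon$ small in comparison with $\epsilon$.
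\end{proof}

\subsection{Testing and simultaneous comparison in high dimension}

\begin{theorem}\label{th:test}
Assume (A1)--(A3) and $\theta=\theta_0$. For all $A,\epsilon>0$ and $n\ge n_0(A,\epsilon,\rho,\eta_0,(L_\ell))$,
\[
\sup_{|x|\le A\sqrt{\log n}}\left|\frac{\P(\pm\tilde T>x)}{1-\Phi(x)}-1\right|\le n^{-1/4+\epsilon},
\]
where $\Phi$ is the standard normal distribution function. In particular, both $\tilde T$ and $\sqrt n(\tilde\theta-\theta)/\sigma$ converge in distribution to $\mathcal N(0,1)$.
\end{theorem}

\begin{proof}
We use the following special case of the results of \citet{FGL}. There are absolute constants $c_1,C_1>0$ such that, if a sum $S$ of martingale differences has increments bounded by $a\le c_1$ and predictable quadratic variation within $b^2$ of one, with $0\le b\le c_1$, then
\[
\Big|\log\frac{\P(S>x)}{1-\Phi(x)}\Big|\le C_1\big(x^3a+x^2b^2+(1+x)(a|\log a|+b)\big),\qquad0\le x\le c_1/a .
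\]
We may assume $\epsilon<1/4$. Apply Theorem \ref{th:rep} with $\epsilon/2$ and $A^2+1$ in place of $\epsilon$ and $A$, and put $S=\sum_k\xi_k/(\sigma\sqrt n)$. By (A3), the inequality applies to $S$ and $-S$ with $a$ and $b^2$ of order $n^{-1/2+\epsilon/2}$. This gives the assertion for $S$, with a bound of smaller order than $n^{-1/4+\epsilon}$.

Outside an event of probability $n^{-A^2-1}$, we have $|\tilde T-S|=O(n^{-1/2+\epsilon/2})(1+|S|)$, and the same holds with $\sigma$ in place of $\tilde\sigma$. In the stated range, this event and the corresponding shift of $x$ change the normal tail by a relative amount $O(n^{-1/2+\epsilon/2}\log n)$.
\end{proof}

The relative error bound permits polynomially many comparisons. The next statement follows by Bonferroni's inequality, because the quantile in it is $O(\sqrt{\log n})$.

\begin{corollary}
Assume (A1) and (A2). Fix $A>0$ and $\alpha_0\in(0,1)$, and let $\bl_1,\dots,\bl_M$, $M\le n^A$, be deterministic vectors which satisfy (A3) with a common constant. Then the intervals
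\[
\tilde\theta(\bl_j)\pm\Phi^{-1}\Big(1-\frac{\alpha_0}{2M}\Big)\frac{\tilde\sigma(\bl_j)}{\sqrt n},\qquad j=1,\dots,M,
\]
cover all $\bl_j^T\ba$ simultaneously with probability at least $1-\alpha_0-o(1)$.
\end{corollary}

In particular, one may take all coefficients $a_i$ together with all differences $a_i-a_j$.

\subsection{Comparison with normal theory and sharpness}

Consider first the elliptical model
\begin{equation}\label{ell}
\bx=\bmu_y+\tau\bSigma^{1/2}\mathbf z,\qquad\mathbf z\sim\mathcal N_p(\mathbf 0,I),\quad\E\tau^2=1,\quad\E\tau^4=\kappa .
\end{equation}
Here $y,\tau,\mathbf z$ are independent, the laws of $y$ and $\tau$ are fixed, and $\tau$ has all moments.

\begin{corollary}\label{cor:ell}
In model \eqref{ell} let $p/n\to c$. Then (A1) and (A3) hold for all $\bmu_1,\bmu_2,\bSigma$, and $d_*/n\to\kappa c$. If $\kappa c<1$, Theorems \ref{th:rep} and \ref{th:test} apply with
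\[
\sigma^2=\frac{\kappa\theta^2+\bl^T\bSigma^{-1}\bl\,\big(\kappa\Delta^2+(\pi_1\pi_2)^{-1}\big)}{1-\kappa c}+(\kappa-1)\theta^2+o(\nu^2).
\]
\end{corollary}

\begin{proof}
Up to a rotation, $\Gamma^{-1/2}w$ consists of $\tau\mathbf z$ and two bounded functions of $y$. This gives (A1). If $M_{11}$ is the upper $p\times p$ block of $M$, then $\mathcal QM=\tau^2\tr M_{11}+O(\|M\|_F)$ in $L^2(P)$. Hence $\cT=(p/n)\langle\tau^2,\cdot\rangle\tau^2+O(n^{-1/2})$. It follows that $d_*/n\to\kappa c$ and, for $\kappa c<1$, that $\cT\cS_1=c(1-\kappa c)^{-1}\langle\tau^2,\cdot\rangle\tau^2+o(1)$. With $A_1=\bl^T\bSigma^{-1}\bl$ and $A_2=\kappa\Delta^2+(\pi_1\pi_2)^{-1}$, normal moments give
\begin{gather*}
\Var(X_0Y_0)=A_1A_2+(2\kappa-1)\theta^2\ge\nu^2,\\
\E\tau^2X_0^2=\kappa A_1,\qquad\E\tau^2Y_0^2=A_2,\qquad\E\tau^2X_0Y_0=\kappa\theta .
\end{gather*}
Substitution into \eqref{sigma} finishes the proof. When $\kappa c\ge1$, so that \eqref{sigma} may be undefined, we read (A3) as the stronger condition on its first term.
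\end{proof}

For normal populations $\kappa=1$, and the whole range $c<1$ is covered. Since $n(1/n_1+1/n_2)\to(\pi_1\pi_2)^{-1}$, the variance is then that of $(1-c)\hat\theta$ given by Theorem 4 of \citet{BMNP}. Balancing thus costs nothing to first order under normality. The next result shows what it protects against.

\begin{theorem}\label{th:fail}
Let $p/n\to c\in(0,1/2)$. There are models satisfying (A1)--(A3) in which the groups differ only by a shift, $\bSigma=I$, $\Delta=1$ and $\theta=0$, but $\hat\theta$ converges to a positive constant and $T\to+\infty$ in probability.
\end{theorem}

\begin{proof}
Let $\mathbf e_1,\mathbf e_2$ be the first two unit vectors. Take $\pi_1=\pi_2=1/2$, $\bl=\mathbf e_1$, $\bmu_1=\mathbf e_2$, $\bmu_2=\mathbf 0$ and $\bx=\bmu_y+(z_1,z_2,\tau\mathbf z^T)^T$, with noise independent of $y$. Here $\tau^2$ is uniform on $\{0,2\}$. Given $\tau$, the pair $(z_1,z_2)$ is centred normal with unit variances and correlation $(\tau^2-1)/2$. The vector $\mathbf z\sim\mathcal N_{p-2}(\mathbf 0,I)$ is independent of the rest. Then $\bSigma=I$ and $\theta=0$, and (A1) and (A3) hold. As in the preceding proof, $d_*/n\to2c<1$.

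The vectors $u,v$ involve only the first two and the last two coordinates of $w$. The corresponding block of $\hat\Gamma^{-1}$ is the inverse Gram matrix of these four columns of $W$ after the other columns have been projected out. The other columns vanish on the rows with $\tau_i=0$. On the remaining $n/2+o_P(n)$ rows they span an independent, uniformly distributed subspace of dimension $p-2$. Projecting it out multiplies the inner products over these rows by $1-2c$, up to an additive $o_P(1)$.

The residual Gram matrix therefore converges to $(1-c)\Gamma_0$. Here $\Gamma_0$ is the matrix $\Gamma$ of a bivariate two-group model with the same means, unit variances and correlation $-c/(2-2c)$. The first discriminant coefficient of that model is positive. Thus $\hat\theta$ has a positive limit, and $\hat r$ in \eqref{T} has a limit in $(0,1)$.
\end{proof}

Finally, we show that the bound $\rho<1$ in (A2) cannot be replaced by a larger one, whatever procedure is used. Note that $\kappa c$ below may be any number greater than one.

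\begin{theorem}\label{th:imp}
Let $p/n\to c\in(0,1)$ and $\kappa>1/c$. In model \eqref{ell} let $\tau^2$ equal $\kappa$ with probability $1/\kappa$ and $0$ otherwise, and let $\bl=\mathbf e_1$, $\bmu_1=\mathbf e_2$, $\bmu_2=\mathbf 0$. Let $\mathcal P_\vartheta$ be the set of these models with $\bl^T\bSigma^{-1}\bl=\Delta^2=1$ and $\theta=\vartheta$. For every sequence of tests of $\mathcal P_0$ against $\mathcal P_{1/2}$, the sum of the two maximal error probabilities has lower limit at least one. Consequently, no estimator of $\theta$ is uniformly consistent on $\mathcal P_0\cup\mathcal P_{1/2}$.
\end{theorem}

\begin{proof}
Let $\bSigma_\vartheta^{-1}=\left(\begin{smallmatrix}1&\vartheta\\\vartheta&1\end{smallmatrix}\right)$. For a $2\times(p-2)$ matrix $M$ consider
\[
\bx=\bmu_y+\tau\begin{pmatrix}\bSigma_\vartheta^{1/2}\mathbf z^{(1)}+M\mathbf z^{(2)}\\\mathbf z^{(2)}\end{pmatrix}
\]
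with independent standard normal vectors $\mathbf z^{(1)},\mathbf z^{(2)}$. The upper left block of $\bSigma^{-1}$ is $\bSigma_\vartheta^{-1}$, so this model lies in $\mathcal P_\vartheta$ for every $M$. Give $M$ independent $\mathcal N(0,t^2)$ entries, and reveal all $y_i,\tau_i,\mathbf z_i^{(2)}$, whose law does not involve $\vartheta$.

Since $1/\kappa<c$, the number $n'$ of nonzero $\tau_i$ is at most $p-2$ with probability tending to one. On this event the Gram matrix $\Lambda$ of the corresponding $\mathbf z_i^{(2)}$ is almost surely invertible. The remaining data are equivalent to a centred normal vector with covariance matrix $t^2\Lambda\otimes I_2+I_{n'}\otimes\bSigma_\vartheta$. For fixed $n$, the total variation distance between these conditional laws for $\vartheta=0$ and $\vartheta=1/2$ tends to zero as $t\to\infty$. By dominated convergence, the sum of the maximal error probabilities of any test is at least $\P(n'\le p-2)$.
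\end{proof}

Theorem \ref{th:imp} is a worst-case statement. It does not describe every distribution with $d_*>n$, and it leaves open the boundary case $d_*/n\to1$.

\begin{thebibliography}{99}

\bibitem[Batson et~al.(2012)]{BSS}
Batson, J., Spielman, D.~A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. {\em SIAM Journal on Computing}, 41:1704--1721.

\bibitem[Bodnar et~al.(2017)]{BMNP}
Bodnar, T., Mazur, S., Ngailo, E., and Parolya, N. (2017). Discriminant analysis in small and large dimensions. arXiv:1705.02826.

\bibitem[Cattaneo et~al.(2018)]{CJN}
Cattaneo, M.~D., Jansson, M., and Newey, W.~K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. {\em Journal of the American Statistical Association}, 113:1350--1361.

\bibitem[Chang and Kuchibhotla(2024)]{CK}
Chang, W. and Kuchibhotla, A.~K. (2024). Assumption-lean honest inference for $Z$-functionals. arXiv:2407.12278.

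\bibitem[Chang et~al.(2023)]{CKR}
Chang, W., Kuchibhotla, A.~K., and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.

\bibitem[Derezi\'nski et~al.(2020)]{DLDM}
Derezi\'nski, M., Liao, Z., Dobriban, E., and Mahoney, M.~W. (2020). Sparse sketches with small inversion bias. arXiv:2011.10695.

\bibitem[El~Karoui and K\"osters(2011)]{EKK}
El~Karoui, N. and K\"osters, H. (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.

\bibitem[Fan et~al.(2013)]{FGL}
Fan, X., Grama, I., and Liu, Q. (2013). Cram\'er large deviation expansions for martingales under Bernstein's condition. {\em Stochastic Processes and their Applications}, 123:3919--3942.

\bibitem[Hartley et~al.(1969)]{HRK}
Hartley, H.~O., Rao, J. N.~K., and Kiefer, G. (1969). Variance estimation with one unit per stratum. {\em Journal of the American Statistical Association}, 64:841--851.

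\bibitem[Junge and Xu(2003)]{JX}
Junge, M. and Xu, Q. (2003). Noncommutative Burkholder/Rosenthal inequalities. {\em Annals of Probability}, 31:948--995.

\bibitem[Kong and Valiant(2018)]{KV}
Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

\bibitem[Kuchibhotla et~al.(2020)]{KRW}
Kuchibhotla, A.~K., Rinaldo, A., and Wasserman, L. (2020). Berry--Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.

\bibitem[Liu and Li(2023)]{LL}
Liu, L. and Li, C. (2023). New $\sqrt n$-consistent, numerically stable higher-order influence function estimators. arXiv:2302.08097.

\bibitem[Liu et~al.(2017)]{LMNR}
Liu, L., Mukherjee, R., Newey, W.~K., and Robins, J.~M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

\bibitem[Lu(2026)]{Lu}
Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

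\bibitem[Niu et~al.(2025)]{NLLM}
Niu, C., Liao, Z., Ling, Z., and Mahoney, M.~W. (2025). Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. In {\em International Conference on Machine Learning}.

\bibitem[Saunderson et~al.(2012)]{SCPW}
Saunderson, J., Chandrasekaran, V., Parrilo, P.~A., and Willsky, A.~S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. {\em SIAM Journal on Matrix Analysis and Applications}, 33:1395--1416.

\bibitem[von Soosten and Warzel(2019)]{vSW}
von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. {\em Electronic Communications in Probability}, 24.

\end{thebibliography}

\end{document}
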